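\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Le}{\hat{\mathcal{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{The 2-Summing Norm Determines the Optimal Rate of Differentially Private Strongly Convex Optimization in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal rate of differentially private optimization for losses that are $\Delta$-strongly convex in one norm $X$ and $L$-Lipschitz in another norm $Y$. The two norms on $\R^d$ are arbitrary, and the losses need not be smooth. Under $\rho$-concentrated differential privacy, the minimax excess empirical risk for large $n$ is $\Theta(L^2\pi_2^2/(\Delta n^2\rho))$, with universal constants, where $\pi_2$ is the 2-summing norm of the identity map from $X$ to $Y$. We also determine the excess population risk up to logarithmic factors. For Euclidean Lipschitz losses that are strongly convex in the Minkowski norm of the constraint set, this answers a question of Su, Zhao and Wang. The rate is governed by the Gaussian width of the widest ellipsoid inscribed in the set, and it can be smaller than their bound by a factor of $d$. The optimal algorithm is a noisy mirror descent that builds its mirror map from the private losses.
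\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS06} limits what a trained model reveals about any one record. Its cost is best understood for convex Empirical Risk Minimization (DP-ERM) and Stochastic Convex Optimization (DP-SCO). For strongly convex losses in Euclidean space, privacy adds an excess risk of order $d\log(1/\delta)/(n\epsilon)^2$ \cite{BST14,FKT20}. A basic question is which quantity replaces the dimension $d$ in other geometries.

Talwar, Thakurta and Zhang \cite{TTZ14} proposed the squared Gaussian width $G_\C^2$ of the constraint set $\C$. Su, Zhao and Wang \cite{SZW23} proved such a bound for the population risk, for smooth losses that are Lipschitz in $\|\cdot\|_2$ and strongly convex in the Minkowski norm $\|\cdot\|_\C$. They also gave a lower bound in terms of $G_\C$. Their two bounds differ by a factor of about $\C_{\min}^{-2}$, where $\C_{\min}$ is the inradius of $\C$ scaled to unit diameter. This factor is of order $d$ for both the cube and the $\ell_1$ ball, and they asked whether the gap can be closed.

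We close it, and we do so for every pair of norms. The answer is the 2-summing norm $\pi_2=\pi_2(X,Y)$, a classical invariant of Banach space theory (Definition \ref{def:pi}). Our results are as follows.

\noindent{\bf 1.} For all $\Delta$-strongly convex and $L$-Lipschitz losses, we give a $\rho$-zCDP algorithm with expected excess empirical risk
\[
O\Big(\frac{L^2\pi_2^2}{\Delta n^2\rho}\Big)
\]
once $n\sqrt\rho$ exceeds a fixed polynomial in $d$ (Theorem \ref{thm:main}). The bound needs no smoothness, and it hides only a universal constant. For smaller $n$ it holds with an extra factor of $O(\log^2(2d))$.

\noindent{\bf 2.} We prove a matching lower bound for every pair of norms (Theorem \ref{thm:lower}). For large $n$ it holds on every convex body on which the assumptions can be met with a constant factor to spare. For the population risk, the optimal rate is
\[
\tilde\Theta\Big(\frac{L^2}{\Delta}\Big(\frac{\Lambda^2}{n}+\frac{\pi_2^2}{n^2\rho}\Big)\Big),\qquad \Lambda=\max_{v\ne0}\frac{\|v\|_Y}{\|v\|_X}.
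\]
Thus the cost of sampling is the operator norm of the identity map, and the cost of privacy is its 2-summing norm.

\noindent{\bf 3.} In the setting of \cite{SZW23}, $\pi_2$ is, up to a constant, the largest Gaussian width of an ellipsoid inside $\C$. There are sets on which both of their bounds are off by a power of $d$ (Section \ref{sec:mink}). When $X=Y$, the rate is $\Theta(L^2d/(\Delta n^2\rho))$ in every $d$-dimensional normed space. We also obtain the rate for every pair of $\ell_p$ norms (Section \ref{sec:lp}).

\section{Related Work}
Table \ref{tab:1} compares our bounds with the closest earlier ones.

\noindent{\bf Bounds through Gaussian width.} The strongly convex bounds of \cite{TTZ14,SZW23} require smooth losses or strong convexity relative to a known mirror map. The lower bound of \cite{SZW23} rests on the mean estimation bound of Kattis and Nikolov \cite{KN17}. Recent analyses of objective perturbation \cite{CC26,WA26} are Euclidean and also assume smoothness.

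\noindent{\bf Private optimization in general norms.} The $\ell_p$ spaces are studied in \cite{AFKT21,BGN21}. Gopi et al.\ \cite{GLLST23} analyze the exponential mechanism when one arbitrary norm measures both Lipschitzness and strong convexity. Applied in the norm $X$, their result gives the coefficient $d\Lambda^2$. We always have $\pi_2^2\le d\Lambda^2$. For $X=\ell_\infty$ and $Y=\ell_2$, the value $\pi_2^2=d$ is smaller by a factor of order $d$ than both $d\Lambda^2$ and the squared Gaussian width.

\noindent{\bf Linear queries.} For a known quadratic plus a private linear term, the problem reduces to mean estimation. There, factorization norms describe the best Gaussian noise and the optimal error for large $n$ \cite{NTZ13,ENU20}. In our problem the curvature is private, varies from point to point, and may be infinite.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
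\hline
Reference & Norms $(X,Y)$ & Losses & Upper bound & Lower bound\\ \hline
\cite{TTZ14,SZW23} & $(\|\cdot\|_\C,\ell_2)$ & Smooth & $G_\C^2$ & $\C_{\min}^2G_\C^2/\log^4(2d)$\\ \hline
\cite{GLLST23} & Arbitrary & Nonsmooth & $d\Lambda^2$ & ---\\ \hline
{\bf This paper} & Arbitrary & Nonsmooth & $\pi_2^2$ & $\pi_2^2$\\ \hline
\end{tabular}
\caption{Coefficient of $L^2/(\Delta n^2\rho)$ in the privacy term, each in its own range of $n$. For $(\epsilon,\delta)$-DP results, read $\rho$ as $\epsilon^2/\log(1/\delta)$. The first lower bound is for $\C$ of unit diameter.}
\label{tab:1}
\end{table}

\section{Preliminaries}
Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be norms on $\R^d$, with duals $\|\cdot\|_{X^*}$ and $\|\cdot\|_{Y^*}$. We write $|\cdot|$ for the Euclidean norm. The symbols $\xi,\xi_0,\xi_1,\dots$ denote fresh standard Gaussian vectors. All constants in $O$, $\Omega$ and $\Theta$ are universal.

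\begin{definition}[Privacy \cite{DMNS06,BS16}]
Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $\alpha\rho$.
\end{definition}

\begin{lemma}[\cite{BS16,FZ21}]\label{lem:dp}
Adding $\sigma\xi$ to a statistic of Euclidean sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP. An adaptive sequence of zCDP mechanisms, whose parameters may depend on earlier outputs and always sum to at most $\rho$, is $\rho$-zCDP. For $\epsilon\le1$ and $\delta\le1/e$, $\rho$-zCDP with $\rho=\epsilon^2/(9\ln(1/\delta))$ implies $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{definition}[Excess risk]
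Let $\C\subset\R^d$ be compact and convex, and let $\ell(\theta,x)$ be a loss. The empirical risk of $D=(x_1,\dots,x_n)$ is $\Le(\theta,D)=\frac1n\sum_i\ell(\theta,x_i)$. For i.i.d.\ records, the population risk is $\Lp(\theta)=\E\,\ell(\theta,x)$. The excess risk of an output in $\C$ is its risk minus the minimum over $\C$.
\end{definition}

\begin{assumption}\label{ass}
For every $x$, the function $\ell(\cdot,x)$ is $L$-Lipschitz on $\C$ in $\|\cdot\|_Y$ and $\Delta$-strongly convex on $\C$ in $\|\cdot\|_X$. The latter means that $t\mapsto\ell(\theta+tv,x)-\frac\Delta2t^2\|v\|_X^2$ is convex along every segment in $\C$.
\end{assumption}

The minimax risk is the expected excess risk of the best private algorithm, for the worst data and the worst loss satisfying Assumption \ref{ass}.

\begin{definition}[2-summing norm]\label{def:pi}
A finite family $(v_j)$ in $\R^d$ is \emph{feasible} if $\sum_j\ip{f}{v_j}^2\le\|f\|_{X^*}^2$ for all $f$. We set
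\[
\pi_2^2=\pi_2(X,Y)^2=\sup\Big\{\sum_j\|v_j\|_Y^2:\ (v_j)\text{ is feasible}\Big\}.
\]
\end{definition}

Feasibility says that the ellipsoid $\{\sum_jt_jv_j:|t|\le1\}$ lies in the unit ball of $X$. We use three classical facts.

\begin{lemma}\label{lem:pi}
(i) \cite{Pie67} There is a probability measure $P$ on the unit ball of $X^*$ such that $\|v\|_Y^2\le\pi_2^2\int\ip fv^2\,dP(f)$ for all $v$.
(ii) \cite{TJ79} Some feasible family of $d$ vectors has $\sum_j\|v_j\|_Y^2\ge\pi_2^2/4$.
(iii) \cite{GG71} $\pi_2(X,X)=\sqrt d$ for every norm $X$. Hence $\Lambda\le\pi_2(X,Y)\le\sqrt d\,\Lambda$.
\end{lemma}

\section{Upper Bounds in Arbitrary Normed Spaces}\label{sec:upper}
\subsection{Reduction to a Trace Condition}
For a function $H$ on $\C$, let $H^*(y)=\max_{\theta\in\C}\{\ip y\theta-H(\theta)\}$. Let $\mathcal S$ be the set of symmetric positive semidefinite $d\times d$ matrices of trace at most $1$.

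\begin{definition}
A convex function $U$ on $\R^d$ is \emph{tame} if it has a Lipschitz gradient and $\nabla^2U\in\mathcal S$ almost everywhere.
\end{definition}

Translates and convex combinations of tame functions are tame. The measure in Lemma \ref{lem:pi}(i) supplies one Euclidean structure in which the conjugates of all our losses are tame.

\begin{lemma}\label{lem:norm}
Under Assumption \ref{ass}, multiply the loss by $\Delta/(L^2\pi_2^2)$. After a linear change of variables that does not depend on the data, the following hold.

(i) Each loss is $1$-Lipschitz and $1$-strongly convex in $|\cdot|$. It has a subgradient $\nabla\ell(\theta,x)$ of norm at most $1$ at each $\theta\in\C$, and $\C$ has diameter at most $2$.

(ii) If $H$ is an average or expectation of losses plus a continuous convex function, then $H^*$ is tame.
\end{lemma}

Both algorithms below work in this normalization, and the theorems are stated in the original units. The point of tameness is that Gaussian noise in the dual variable has a dimension-free cost.

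\begin{lemma}\label{lem:tame}
Let $U$ be tame and let $V(y)=\E\,U(y+\sigma\xi)$.

(i) $0\le V-U\le\sigma^2/2$.

(ii) $\nabla^2V(y)\in\mathcal S$ and $\|\nabla^2V(y)-\nabla^2V(y')\|_{\rm op}\le|y-y'|/(2\sigma)$.

(iii) Suppose $H^*$ is tame and a random $w\in\C$ satisfies $\E[H(w)-\tau\ip\xi w]\le\min_\C H+\gamma$. Then $\E H(w)\le\min_\C H+2\gamma+2\tau^2$.
\end{lemma}

\subsection{A Bound for All Sample Sizes}
Lemma \ref{lem:tame}(iii) shows that objective perturbation has the accuracy we want. However, objective perturbation is not private for nonsmooth losses. Algorithm \ref{alg:loc} uses instead the localization scheme of Feldman, Koren and Talwar \cite{FKT20}. We analyze the output noise of each round as an objective perturbation of the next round. Throughout this section,
\[
s=\frac1{n\sqrt\rho},\qquad J=\big\lceil4\ln(2+\sqrt d/s)\big\rceil .
\]

\begin{algorithm}[ht]
\caption{Localization}\label{alg:loc}
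\begin{algorithmic}[1]
\State {\bf Input:} Dataset $D$, privacy parameter $\rho$, and a mode.
\State Empirical mode: set $D_0=\dots=D_J=D$ and $\sigma^2=2(J+1)s^2$.
\State Population mode: take disjoint blocks $D_0,\dots,D_J$ of size $m=\lfloor n/(J+1)\rfloor$ and set $\sigma^2=2/(m^2\rho)$.
\State Let $w_0=\arg\min_{\theta\in\C}\Le(\theta,D_0)$ and $u_0=w_0+\sigma\xi_0$.
\For{$j=1,\dots,J$}
\State Let $w_j=\arg\min_{\theta\in\C}\{\Le(\theta,D_j)+2^{j-1}|\theta-u_{j-1}|^2\}$ and $u_j=w_j+2^{-j}\sigma\xi_j$.
\EndFor
\State \Return $\Proj_\C(u_J)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:locpriv}
Under Assumption \ref{ass}, Algorithm \ref{alg:loc} is $\rho$-zCDP in both modes.
\end{theorem}

\begin{theorem}\label{thm:loc}
Under Assumption \ref{ass}, the empirical mode has expected excess empirical risk $O(J^2L^2\pi_2^2/(\Delta n^2\rho))$. For $n>J$, the population mode has expected excess population risk
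\[
O\Big(\frac{L^2}{\Delta}\Big(\frac{J^2\Lambda^2}{n}+\frac{J^3\pi_2^2}{n^2\rho}\Big)\Big).
\]
\end{theorem}

\subsection{The Optimal Bound}
Localization pays separately for each scale of curvature. Mirror descent treats all scales at once, but it needs a mirror map that fits the losses. A general norm does not provide one. For example, a function that is $1$-strongly convex in $\ell_\infty$ varies by at least $d/2$ on the unit cube.

Algorithm \ref{alg:main} takes the mirror map from the data. Write $\ell_i=\ell(\cdot,x_i)$. Record $i$ holds a potential $U_i$, which is a convex combination of translates of $\ell_i^*$. We would like to take steps of the form $\theta=\nabla U(y)$, where $U=\frac1n\sum_iU_i$ and $y$ accumulates noisy gradients. The identity
\begin{equation}\label{eq:inv}
\nabla\ell_i^*(\nabla\ell_i(\theta))=\theta
\end{equation}shows that suitable translates have a common, public gradient at $y=0$. Their Hessians lie in $\mathcal S$ even when the losses have kinks. Hence $U$ depends very weakly on each record.

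Releasing $\nabla U(y)$ at every step would still be too expensive. The algorithm therefore releases a quadratic model of a smoothed version of $U$, with slightly too much curvature, and reuses it until $y$ has moved a fixed distance. The surplus curvature makes a nonnegative potential drop each time the model is replaced. So the expected number of replacements in an epoch is $O(d^3)$, whatever the value of $n$.

\begin{algorithm}[ht]
\caption{Mirror Descent with a Private Mirror Map}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} Dataset $D$, privacy parameter $\rho$, and any public $\theta_0\in\C$.
\State Set $N=\lceil s^{-2}\rceil$, $K=d^3J^3$, $\beta=s\sqrt{3KJ}$, and $U_i(y)=\ell_i^*(\nabla\ell_i(\theta_0)+y)$.
\For{epochs $j=1,\dots,J$}
\State Set $\sigma=\sigma_j=4s(4/3)^{J-j}$, $r=r_j=\sigma/d$, $y_1=0$, and $V(y)=\frac1n\sum_i\E\,U_i(y+\sigma\xi)$.
\For{$t=1,\dots,N$}
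\If{$t=1$ or $|y_t-a|\ge r$} \Comment{start a new phase}
\State If this epoch has already had $K$ phases, {\bf abort}.
\State Draw $\zeta\sim\mathcal N(0,(7Kr\beta)^2I)$ and $Z\in\R^{d\times d}$ with i.i.d.\ $\mathcal N(0,4\beta^2)$ entries.
\State Set $a=y_t$, $b=\nabla V(a)+\zeta$, and $B=\Proj_{\mathcal S}(\nabla^2V(a)+Z)+I/d$.
\EndIf
\State Set $w_t=b+B(y_t-a)$, $\theta_t=\Proj_\C(w_t)$, and $g_t=\frac1n\sum_i\nabla\ell_i(\theta_t)$.
\State Set $\nu_t=(w_t-\theta_t)/|w_t-\theta_t|$, or $\nu_t=0$ if $w_t\in\C$.
\State Set $y_{t+1}=y_t-(g_t+\nu_t)/N+\sigma\xi_t/\sqrt N$. If $|y_{t+1}-y_t|>r$, {\bf abort}.
\EndFor
\State Replace each $U_i(y)$ by $\frac12U_i(y_{N+1}+y)+\frac1{2N}\sum_{t=1}^N\ell_i^*(\nabla\ell_i(\theta_t)+y)$.
\EndFor
\State \Return $\frac1N\sum_{t=1}^N\theta_t$ from the last epoch.
\State On {\bf abort}, return the output of Algorithm \ref{alg:loc} in empirical mode with parameter $\rho/3$.
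\end{algorithmic}
\end{algorithm}

Here $\Proj_{\mathcal S}$ is the projection in Frobenius norm.

\begin{theorem}\label{thm:priv}
Under Assumption \ref{ass}, Algorithm \ref{alg:main} is $\rho$-zCDP.
\end{theorem}

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ such that, under Assumption \ref{ass} and for $n\sqrt\rho\ge c_0d^7$, the output $\hat\theta$ of Algorithm \ref{alg:main} satisfies
\[
\E\,\Le(\hat\theta,D)-\min_{\theta\in\C}\Le(\theta,D)=O\Big(\frac{L^2\pi_2^2}{\Delta n^2\rho}\Big)
\]
on every dataset $D$.
\end{theorem}

\begin{remark}
Below the threshold we have $J=O(\log(2d))$, so Theorem \ref{thm:loc} loses only $O(\log^2(2d))$ there. We have not optimized the exponent $7$. We treat the conjugates and Gaussian integrals as exact, and we make no claim about running time.
\end{remark}

\begin{remark}
Several ingredients have precedents. Keeping one dual object per record is familiar from dual coordinate ascent \cite{SZ13}. Gaussian smoothing of a conjugate potential appears in \cite{ALST14}, and reuse of a Hessian in \cite{DCJ23}. Bounding the number of private updates by a potential goes back to \cite{HR10}. The normal vector $\nu_t$ comes from the reduction of \cite{CO18}.
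\end{remark}

\section{Lower Bounds and Optimal Rates}\label{sec:lower}
\subsection{A Lower Bound for Every Pair of Norms}
Call an algorithm \emph{$\eta$-stable} if its outputs on neighbors are within total variation distance $\eta$. A $\rho$-zCDP algorithm is $\sqrt{\rho/2}$-stable by Pinsker's inequality, and an $(\epsilon,\delta)$-DP algorithm is $(\epsilon+\delta)$-stable.

Assumption \ref{ass} cannot hold on arbitrarily large sets. Call $\C$ \emph{admissible} if it carries a function that is $\Delta$-strongly convex in $X$, is $(L/2)$-Lipschitz in $Y$, and has its minimum at an interior point. Any convex body on which Assumption \ref{ass} can be met with $L/4$ in place of $L$ is admissible, as one sees by subtracting a tangent plane.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le1/2$ and $n\ge d/\eta$. For every $X,Y,L,\Delta$, the minimax excess empirical and population risks of $\eta$-stable algorithms, on a suitable constraint set, are respectively
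\[
\Omega\Big(\frac{L^2\pi_2^2}{\Delta n^2\eta^2}\Big)\qquad\text{and}\qquad
\Omega\Big(\frac{L^2}{\Delta}\Big(\frac{\Lambda^2}n+\frac{\pi_2^2}{n^2\eta^2}\Big)\Big).
\]
Both bounds hold on every admissible $\C$ once $n\eta\ge n_0(\C,X,Y,L,\Delta)$.
\end{theorem}

The proof is a private Assouad argument in the style of \cite{ASZ21}. Each vector of a feasible family supplies one coordinate of the hypercube.

\begin{remark}
For $\rho\le1/2$ and large $n$, Theorems \ref{thm:main} and \ref{thm:lower} match up to a universal constant. Under $(\epsilon,\delta)$-DP with $\delta\le\epsilon\le1/4$, they match up to the factor $\log(1/\delta)$ in Lemma \ref{lem:dp}. The population bounds match up to the further logarithms in Theorem \ref{thm:loc}. We do not claim optimality for $n<d/\eta$.
\end{remark}

\subsection{Strong Convexity in the Minkowski Norm}\label{sec:mink}
Let $\C$ be a symmetric convex body with Euclidean diameter $\|\C\|_2$, inradius $\C_{\min}$, and Gaussian width $G_\C=\E\max_{\theta\in\C}\ip\xi\theta$. Let $X$ be the norm with unit ball $\C$, and let $Y=\ell_2$. Define
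\[
E_\C=\max\{G_{\mathcal E}:\ \mathcal E\subseteq\C\text{ is a centered ellipsoid, possibly degenerate}\}.
\]

\begin{corollary}\label{cor:mink}
We have $E_\C\le\pi_2\le2E_\C$. Suppose that $\Delta\le L\C_{\min}^2/(2\|\C\|_2)$, $\rho\le1/2$, and $n\sqrt\rho\ge c_0\max\{d^7,LE_\C/\Delta\}$. Then the minimax excess empirical risk on $\C$ under $\rho$-zCDP is
\[
\Theta\Big(\frac{L^2E_\C^2}{\Delta n^2\rho}\Big).
\]
The lower bound holds already for quadratic losses.
\end{corollary}

The question in \cite{SZW23} concerns sets of unit diameter with $L\asymp1$ and $\Delta\asymp\C_{\min}^2$. Table \ref{tab:2} compares the coefficients of $1/(n^2\rho)$ in that regime. For the $\ell_1$ ball their upper bound is nearly right. For the cube it is too large by a factor of $d$. For the third set, neither of their bounds has the right exponent. The middle column follows from Corollary \ref{cor:sym} below.

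\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
$\C$, scaled to unit diameter & Lower bound \cite{SZW23} & {\bf Optimal} & Upper bound \cite{SZW23}\\ \hline
$\ell_1$ ball & $1$ & $d$ & $d$\\ \hline
Cube & $d$ & $d$ & $d^2$\\ \hline
$\{\|\theta\|_\infty\le1,\ \|\theta\|_1\le d^{3/4}\}$ & $d^{3/4}$ & $d$ & $d^{3/2}$\\ \hline
\end{tabular}
\caption{The outer columns are $G_\C^2$ and $G_\C^2/\C_{\min}^2$, with logarithms omitted.}
\label{tab:2}
\end{table}

\subsection{One Norm, and the $\ell_p^d$ Spaces}\label{sec:lp}
\begin{corollary}\label{cor:sym}
For $\rho\le1/2$, every admissible $\C$ and all large $n$, the minimax excess empirical risk under $\rho$-zCDP is $\Theta(L^2\pi_2^2/(\Delta n^2\rho))$, with the following values of $\pi_2$.

(i) If $X=Y$ is any norm, then $\pi_2^2=d$.

(ii) If both norms are invariant under signed permutations, then $\pi_2^2=d\,m_Y^2/m_X^2$, where $m_X=\max_{|v|=1}\|v\|_X$ and $m_Y=\max_{|v|=1}\|v\|_Y$.

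(iii) If $X=\ell_p$ and $Y=\ell_q$ with $1\le p,q\le\infty$, then $\pi_2^2=d^{\,1-(2/p-1)_++(2/q-1)_+}$.
\end{corollary}

Part (i) shows that the factor $d$ in \cite{GLLST23} is optimal in every normed space. By part (iii), the rate for Euclidean Lipschitz losses that are strongly convex in $\ell_1$ does not depend on the dimension.

\begin{thebibliography}{99}\small
\bibitem{ALST14} J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{ASZ21} J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
\bibitem{AFKT21} H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{BGN21} R. Bassily, C. Guzm\'an, and A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT, 2021.
\bibitem{BST14} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
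\bibitem{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2, 2002.
\bibitem{BS16} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{CC26} D. Cortild and C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
\bibitem{CO18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{DCJ23} N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{ENU20} A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
\bibitem{FKT20} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
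\bibitem{FZ21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
\bibitem{GG71} D. J. H. Garling and Y. Gordon. Relations between some constants associated with finite dimensional Banach spaces. Israel J. Math., 9, 1971.
\bibitem{GLLST23} S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. SODA, 2023.
\bibitem{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{KN17} A. Kattis and A. Nikolov. Lower bounds for differential privacy from Gaussian width. SoCG, 2017.
\bibitem{NTZ13} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
\bibitem{Pie67} A. Pietsch. Absolut $p$-summierende Abbildungen in normierten R\"aumen. Studia Math., 28, 1967.
\bibitem{SZ13} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 14, 2013.
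\bibitem{SZW23} J. Su, C. Zhao, and D. Wang. Differentially private stochastic convex optimization in (non)-Euclidean space revisited. arXiv:2303.18047, 2023.
\bibitem{TTZ14} K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem{TJ79} N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. Ark. Mat., 17, 1979.
\bibitem{WA26} A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\end{thebibliography}

\appendix
\section{Omitted Proofs in Section \ref{sec:upper}}
\subsection{Proof of Lemma \ref{lem:norm}}
\begin{proof}
Take $P$ from Lemma \ref{lem:pi}(i). The quadratic form $\pi_2^2\int\ip fv^2\,dP(f)$ is positive definite, so we may choose coordinates in which it equals $|v|^2$. Then
\[
\|v\|_Y\le|v|\le\pi_2\|v\|_X,\qquad \pi_2^2\int ff^\top dP(f)=I .
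\]
Put $T=\pi_2^2/\Delta$. Each loss is $L$-Lipschitz and $(1/T)$-strongly convex in $|\cdot|$.

A function $H$ as in (ii) is $\Delta$-strongly convex in $X$. Hence $H^*$ is differentiable, and $\|\nabla H^*(y)-\nabla H^*(y')\|_X\le\|y-y'\|_{X^*}/\Delta$. Its Hessian $A$ therefore exists almost everywhere and satisfies $0\le f^\top Af\le\|f\|_{X^*}^2/\Delta$. It follows that
\[
\tr A=\pi_2^2\int f^\top Af\,dP(f)\le T .
\]

Now replace $\ell(\theta,x)$ by $\ell(LT\theta,x)/(L^2T)$. The Lipschitz and strong convexity constants become $1$. The conjugate becomes $H^*(Ly)/(L^2T)$, which is tame.

For $\nabla\ell(\theta,x)$, take the shortest subgradient of the convex, $1$-Lipschitz extension $\theta\mapsto\min_{\theta'\in\C}\{\ell(\theta',x)+|\theta-\theta'|\}$. Strong convexity gives $|\theta-\theta'|^2\le\ip{\nabla\ell(\theta,x)-\nabla\ell(\theta',x)}{\theta-\theta'}\le2|\theta-\theta'|$, which bounds the diameter.
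\end{proof}

\subsection{Proof of Lemma \ref{lem:tame}}
\begin{proof}
Since $\nabla U$ is Lipschitz, $\nabla^2V(y)=\E\,\nabla^2U(y+\sigma\xi)\in\mathcal S$. By the heat equation, the derivative of $V(y)$ with respect to $\sigma^2$ is $\frac12\tr\nabla^2V(y)\in[0,\frac12]$. This proves (i).

For a unit vector $v$, the function $v^\top\nabla^2U\,v$ takes values in $[0,1]$. By Pinsker's inequality, $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ are within total variation distance $|y-y'|/(2\sigma)$. This proves (ii).

For (iii), let $e=\E H(w)-\min_\C H$ and note that $H^*(0)=-\min_\C H$. The Fenchel--Young inequality and (i) give
\[
2\tau\,\E\ip\xi w\le\E H(w)+\E H^*(2\tau\xi)\le e+2\tau^2 .
\]
The hypothesis then yields $e\le\gamma+e/2+\tau^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:locpriv}}
\begin{proof}
The objective of round $j$ is $2^j$-strongly convex. Given the earlier releases, changing a record of $D_j$ changes this objective by a $(2/|D_j|)$-Lipschitz function. So $w_j$ has sensitivity at most $2^{1-j}/|D_j|$, and releasing $u_j$ is $2/(|D_j|^2\sigma^2)$-zCDP. In empirical mode, these $J+1$ parameters sum to $\rho$. In population mode, each equals $\rho$, and each record enters at most one round.
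\end{proof}

\subsection{Proof of Theorem \ref{thm:loc}}
\begin{proof}
In empirical mode, let $F=\Le(\cdot,D)$ and $\gamma=0$.

In population mode, let $F=\Lp$. Suppose that changing one record of $D_j$ moves $w_j$ by $h$. In the original units, strong convexity gives $\Delta\|h\|_X^2\le2L\|h\|_Y/m$, so $\|h\|_Y\le2L\Lambda^2/(\Delta m)$. Every loss value thus changes by at most $2L^2\Lambda^2/(\Delta m)$. In normalized units this is $\gamma=2\Lambda^2/(\pi_2^2m)$. By uniform stability \cite{BE02}, $\E[F(w_j)-\Le(w_j,D_j)]\le\gamma$ conditionally on the earlier rounds.

In both modes, $\E F(w_0)\le\min_\C F+\gamma$. Fix $j\ge1$, condition on everything that precedes $\xi_{j-1}$, and put
\[
H(\theta)=F(\theta)+2^{j-1}|\theta-w_{j-1}|^2 .
\]
Expanding the square shows that $w_j$ minimizes
\[
\Le(\theta,D_j)+2^{j-1}|\theta-w_{j-1}|^2-2\sigma\ip{\xi_{j-1}}\theta .
\]
Comparing $w_j$ with the minimizer of $H$ and taking expectations gives
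\[
\E[H(w_j)-2\sigma\ip{\xi_{j-1}}{w_j}]\le\min_\C H+\gamma .
\]
Since $F\le H$ and $\min_\C H\le F(w_{j-1})$, Lemma \ref{lem:tame}(iii) gives $\E F(w_j)\le F(w_{j-1})+2\gamma+8\sigma^2$.

The final noise and projection add at most $2^{-J}\sigma\sqrt d\le\sigma s\le\sigma^2$. The total expected excess risk is therefore $O(J\gamma+J\sigma^2)$. Substituting $\gamma$ and $\sigma$ and multiplying by $L^2\pi_2^2/\Delta$ proves both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:priv}}
\begin{proof}
We show that the whole transcript of the vectors $y_t$, $b$ and the matrices $\nabla^2V(a)+Z$ is private. The points $\theta_t$, the normals $\nu_t$ and all control decisions are functions of this transcript. Given the transcript, $U_i$ depends on the data only through $x_i$.

\emph{Gradient steps.} A step has sensitivity $2/(nN)$ and noise variance $\sigma_j^2/N$. All the steps together cost at most
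\[
\sum_{j=1}^J\frac2{n^2\sigma_j^2}\le\frac\rho8\sum_{k\ge0}\Big(\frac9{16}\Big)^k<\frac\rho3 .
\]

\emph{Quadratic models.} Fix a transcript that has not aborted. Each phase moves $y$ by less than $2r_j$, so $|y_t|\le2Kr_j$ throughout epoch $j$.

Let $U_i$ and $U_i'$ be the potentials for two values of record $i$. Both are tame, so $-I\preceq\nabla^2U_i-\nabla^2U_i'\preceq I$. Hence $\nabla U_i-\nabla U_i'$ is $1$-Lipschitz. Let $R_j$ be its norm at $0$ during epoch $j$. By \eqref{eq:inv}, each newly added term has the same gradient at $0$ for both values of the record. Therefore
\[
R_1=0,\qquad R_{j+1}\le\tfrac12(R_j+2Kr_j).
\]
As $r_{j+1}=\frac34r_j$, induction gives $R_j\le4Kr_j$. The sensitivity of $\nabla V(a)$ is then at most
\[
(R_j+|a|+\sigma_j\sqrt d)/n\le7Kr_j/n .
\]
The matrix $\nabla^2V(a)$ is an average of $n$ matrices in $\mathcal S$, so its Frobenius sensitivity is at most $2/n$. Each of these two releases costs at most $1/(2n^2\beta^2)=\rho/(6KJ)$. There are at most $2KJ$ of them, for a total of $\rho/3$.

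The call made on abort costs $\rho/3$. Lemma \ref{lem:dp} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $F=\Le(\cdot,D)$ and let $\theta^*$ be its minimizer on $\C$. If $1/s\ge c_0d^7$, then $J^7=O(s^{-1/7})$ and $d^6\le(c_0s)^{-6/7}$. For $c_0$ large enough, this gives
\begin{equation}\label{eq:thr}
d^6J^7s\le1 .
\end{equation}

In epoch $j$, each potential has the form $U_i(y)=\sum_kp_k\ell_i^*(z_{ik}+y)$ for a probability vector $p$. Define
\[
\Phi_j(y)=\frac1n\sum_{i,k}p_k\big[\ell_i^*(z_{ik}+y)+\ell_i(\theta^*)-\ip{z_{ik}+y}{\theta^*}\big].
\]
The Fenchel--Young inequality gives $\Phi_j\ge0$. Also, $\Phi_j(y)$ differs from $\frac1n\sum_iU_i(y)-\ip y{\theta^*}$ by a constant.

We first analyze one epoch. Let $\tau\le N$ be the number of steps it executes, and write $e_t=y_{t+1}-y_t$. Call the epoch \emph{capped} if it aborts because it has used $K$ phases.

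\begin{lemma}\label{lem:epoch}
There is a universal $c_1\ge1$ such that, conditionally on any history that reaches epoch $j$,
\[
\E\Big[\Phi_j(y_{\tau+1})+\frac1N\sum_{t\le\tau}\ip{g_t}{\theta_t-\theta^*}\Big]+\frac{J^3\sigma_j^2}4\Pr[\text{capped}]\le\Phi_j(0)+c_1\sigma_j^2 .
\]
Moreover, the epoch aborts because of a step with $|e_t|>r$ with probability $O(J^{-3})$.
\end{lemma}

\begin{proof}
\emph{Step 1: long steps.} Since $\sigma\ge4s\ge4/\sqrt N$, we have $|e_t|\le\sigma(1+|\xi_t|)/\sqrt N$. Using \eqref{eq:thr},
\begin{equation}\label{eq:long}
\E\sum_{t\le\tau}\frac{|e_t|^4}{r^4}=O\Big(\frac{d^6}N\Big)=O(J^{-3}).
\end{equation}
Markov's inequality proves the second claim.

\emph{Step 2: progress on the model.} To each phase associate the quadratic
\[
Q(y)=V(a)+\ip b{y-a}+\tfrac12(y-a)^\top B(y-a).
\]
Then $\nabla Q(y_t)=w_t$, $B\succeq0$, and $\tr B\le2$. The projection property gives $\ip{\nu_t}{\theta_t-\theta^*}\ge0$. Since $|g_t|\le1$, we also have $\ip{g_t+\nu_t}{w_t-\theta_t}\ge0$. Together these give
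\[
\ip{g_t+\nu_t}{w_t-\theta^*}\ge\ip{g_t}{\theta_t-\theta^*}.
\]
Taking the expectation over $\xi_t$ alone, we obtain
\begin{align*}
\E_{\xi_t}\big[Q(y_{t+1})-Q(y_t)-\ip{e_t}{\theta^*}\big]
&=\E_{\xi_t}\big[\ip{w_t-\theta^*}{e_t}+\tfrac12e_t^\top Be_t\big]\\
&\le-\frac1N\ip{g_t}{\theta_t-\theta^*}+\frac4{N^2}+\frac{\sigma^2}N .
\end{align*}
Whether step $t$ is executed is decided before $\xi_t$ is drawn. We may therefore sum over $t$, with $Q$ always denoting the current model. As $4/N\le\sigma^2$,
\begin{equation}\label{eq:model}
\E\sum_{t\le\tau}\Big[Q(y_{t+1})-Q(y_t)-\ip{e_t}{\theta^*}+\frac1N\ip{g_t}{\theta_t-\theta^*}\Big]\le2\sigma^2 .
\end{equation}

\emph{Step 3: the error of one model.} Suppose a phase starts at $a$ and ends at $a+h$. Because $\nabla^2V(a)\in\mathcal S$ and projections are nonexpansive,
\[
\|B-I/d-\nabla^2V(a)\|_F\le\|Z\|_F .
\]
First suppose $|h|\le2r$. By Lemma \ref{lem:tame}(ii), the remainder of the second-order Taylor expansion of $V$ at $a$ is at most $|h|^3/(12\sigma)\le|h|^2/(6d)$. Hence
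\begin{align}
V(a+h)-Q(a+h)&\le|\zeta||h|+\tfrac12\|Z\|_F|h|^2-\frac{|h|^2}{2d}+\frac{|h|^2}{6d}\notag\\
&\le3d|\zeta|^2+2r^2\|Z\|_F-\frac{|h|^2}{4d}.\label{eq:drop}
\end{align}
The last line uses $|\zeta||h|\le3d|\zeta|^2+|h|^2/(12d)$.

Now suppose $|h|>2r$. Then the phase ends with the aborting step, and $|e_\tau|>r$ and $|h|\le2|e_\tau|$. Using $\nabla^2V\preceq I$ and $B\succeq0$,
\begin{equation}\label{eq:over}
V(a+h)-Q(a+h)\le|\zeta||h|+\tfrac12|h|^2\le3d|\zeta|^2+4|e_\tau|^4/r^2 .
\end{equation}

\emph{Step 4: summing over phases.} There are at most $K$ phases. By \eqref{eq:thr}, the expected totals of the two noise terms are at most
\begin{align*}
3dK\,\E|\zeta|^2&=441\,d^{12}J^{13}s^2\sigma^2\le441\sigma^2,\\
2Kr^2\,\E\|Z\|_F&\le4K\beta\sigma^2/d\le7\sigma^2 .
\end{align*}
By \eqref{eq:long}, the last term of \eqref{eq:over} contributes $O(\sigma^2)$ in expectation. If the epoch is capped, all $K$ phases have $r\le|h|\le2r$. The terms $|h|^2/(4d)$ in \eqref{eq:drop} then add up to at least $Kr^2/(4d)=J^3\sigma^2/4$. Thus
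\begin{equation}\label{eq:phases}
\E\sum_{\text{phases}}\big[V(a+h)-Q(a+h)\big]\le O(\sigma^2)-\frac{J^3\sigma^2}4\Pr[\text{capped}].
\end{equation}
Each phase has $Q(a)=V(a)$. So the increments of $Q$ in \eqref{eq:model} and the errors in \eqref{eq:phases} add up to $V(y_{\tau+1})-V(0)$. Finally, Lemma \ref{lem:tame}(i) gives
\[
\Phi_j(y_{\tau+1})-\Phi_j(0)\le V(y_{\tau+1})-V(0)-\ip{y_{\tau+1}}{\theta^*}+\sigma^2/2 .
\]
Adding \eqref{eq:model} and \eqref{eq:phases} now proves the first claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
We have $\ell_i^*(\nabla\ell_i(\theta))=\ip{\nabla\ell_i(\theta)}\theta-\ell_i(\theta)$. If epoch $j$ is completed, the update of the potentials therefore gives
\begin{equation}\label{eq:rec}
2\Phi_{j+1}(0)+\frac1N\sum_{t=1}^N\big(F(\theta_t)-F(\theta^*)\big)=\Phi_j(y_{N+1})+\frac1N\sum_{t=1}^N\ip{g_t}{\theta_t-\theta^*}.
\end{equation}
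Let $\mathcal G_j$ be the event that the first $j-1$ epochs are completed. Let $\phi_j=\E[\Phi_j(0)\mathbf 1_{\mathcal G_j}]$, and let $\bar\theta_j$ be the average iterate of epoch $j$.

The expression inside the expectation in Lemma \ref{lem:epoch} is nonnegative even when the epoch aborts, because $\ip{g_t}{\theta_t-\theta^*}\ge F(\theta_t)-F(\theta^*)\ge0$. Combining the lemma with \eqref{eq:rec} and convexity, we get
\begin{equation}\label{eq:all}
2\phi_{j+1}+\E\big[(F(\bar\theta_j)-F(\theta^*))\mathbf 1_{\mathcal G_{j+1}}\big]+\frac{J^3\sigma_j^2}4\Pr[\text{epoch $j$ is capped}]\le\phi_j+c_1\sigma_j^2 .
\end{equation}
Initially $\phi_1\le|\theta_0-\theta^*|\le2$. Also $\sigma_1\ge3$, since $(4/3)^J\ge1/s$. As $\sigma_{j+1}^2=\frac9{16}\sigma_j^2$, induction in \eqref{eq:all} gives $\phi_j\le8c_1\sigma_j^2$ for all $j$. The right side of \eqref{eq:all} is thus at most $9c_1\sigma_j^2$.

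Taking $j=J$ shows that runs without an abort contribute $O(s^2)$ to the expected excess risk. Each epoch is capped with probability at most $36c_1/J^3$. Together with the second claim of Lemma \ref{lem:epoch}, this shows that the algorithm aborts with probability $O(J^{-2})$.

After an abort, Algorithm \ref{alg:loc} runs with fresh randomness and has expected excess risk $O(J^2s^2)$ by Theorem \ref{thm:loc}. Aborted runs therefore also contribute $O(s^2)$. Multiplying by $L^2\pi_2^2/\Delta$ finishes the proof.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lower}}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{The loss.} Let $v_1,\dots,v_d$ be a feasible basis. Write $\theta=\sum_jt_jv_j$ and $q(\theta)=\frac\Delta2|t|^2$. Feasibility gives $\|\theta\|_X\le|t|$, so $q$ is $\Delta$-strongly convex in $X$. Take
\[
\C=\{\theta:\|\nabla q(\theta)\|_{Y^*}\le L/2\},\qquad \ell(\theta,x)=q(\theta)-\ip x\theta,\qquad \|x\|_{Y^*}\le L/4 .
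\]
Assumption \ref{ass} holds. If the records have empirical or population mean $\mu$, the corresponding minimizer solves $\nabla q=\mu$ and so lies in $\C$. Its coordinates are $t_j^*=\ip\mu{v_j}/\Delta$, and the excess risk of $\theta$ is $\frac\Delta2|t-t^*|^2$.

Choose $f_j$ with $\|f_j\|_{Y^*}=1$ and $\ip{f_j}{v_j}=\|v_j\|_Y$. We use the following two-point fact. Suppose two instances have values of $t_j^*$ that are $2h_j$ apart, and their output laws are within total variation distance $1/2$. Then the probabilities of $|t_j-t_j^*|\ge h_j$ on the two instances average at least $1/4$.

\emph{The privacy term.} By Lemma \ref{lem:pi}(ii) and a small perturbation, we can choose the basis so that $\sum_j\|v_j\|_Y^2\ge\pi_2^2/5$. Let $k=\lfloor1/(2\eta)\rfloor$. Then $k\ge1/(4\eta)$ and $dk\le n$.

For $\omega\in\{\pm1\}^d$, let $D_\omega$ contain $k$ copies of $\frac L4\omega_jf_j$ for each $j$, padded with zeros. Flipping $\omega_j$ changes $k$ records, so it changes the output law by at most $k\eta\le1/2$. It changes $t_j^*$ by $2h_j$, where
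\[
h_j=\frac{Lk\|v_j\|_Y}{4n\Delta}.
\]
Apply the two-point fact to each $j$ and average over a uniform $\omega$. The average excess empirical risk is at least
\[
\frac\Delta8\sum_jh_j^2=\Omega\Big(\frac{L^2\pi_2^2}{\Delta n^2\eta^2}\Big).
\]
For the population risk, draw the $n$ records independently and uniformly from $D_\omega$. Coupling the sampled indices, a flip of $\omega_j$ changes $k$ records in expectation. The output law again changes by at most $k\eta$, and the same bound follows.

\emph{The statistical term.} Choose $v_1$ with $\|v_1\|_X=1/2$ and $\|v_1\|_Y=\Lambda/2$. Complete it to a feasible basis with short vectors. Consider the two distributions on $\{\pm\frac L4f_1\}$ with means $\pm\frac L{16\sqrt n}f_1$. Their $n$-fold products have Kullback--Leibler divergence at most $3/16$, and hence total variation distance less than $1/2$. The two-point fact with $h_1=L\Lambda/(32\Delta\sqrt n)$ gives excess risk $\Omega(L^2\Lambda^2/(\Delta n))$. Taking the harder of the two constructions proves the population bound.

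\emph{An arbitrary admissible set.} Let $\phi$ witness that $\C$ is admissible. After a translation, we may assume that $\phi\ge\phi(0)=0$ and that $0$ is an interior point. Choose $r_0>0$ such that the ball $\{\|\theta\|_Y\le r_0\}$ lies in $\C$ and $q$ is $(L/8)$-Lipschitz in $Y$ on it. Put
\[
\psi_1=\phi+\tfrac L4\|\cdot\|_Y,\qquad \psi_2=q+\tfrac{Lr_0}{16}.
\]
Let $\psi=\max\{\psi_1,\psi_2\}$ on the ball, and $\psi=\psi_1$ on the rest of $\C$.

For $r_0/2\le\|\theta\|_Y\le r_0$, we have $\psi_2(\theta)\le\frac L8\|\theta\|_Y+\frac{Lr_0}{16}\le\psi_1(\theta)$. So near every point, $\psi$ agrees with $\psi_1$ or with $\max\{\psi_1,\psi_2\}$. Strong convexity and Lipschitz continuity are local properties on a convex set. Hence $\psi$ is $\Delta$-strongly convex in $X$ and $(3L/4)$-Lipschitz in $Y$, and $\ell(\theta,x)=\psi(\theta)-\ip x\theta$ satisfies Assumption \ref{ass}.

Since $\psi_2(0)>\psi_1(0)$, there is $\varrho>0$ with $\psi=\psi_2$ on $\{|t|\le2\varrho\}$. For $n\eta$ large enough, all the instances above have $|t^*|\le\varrho$ and $\sum_jh_j^2\le\varrho^2$. By convexity along rays from the minimizer, the excess risk is then at least
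\[
\frac\Delta2\min\{|t-t^*|^2,\varrho^2\}\ge\frac\Delta2\sum_jh_j^2\,\mathbf 1\{|t_j-t_j^*|\ge h_j\},
\]
where $h_j=0$ for $j>1$ in the statistical construction. This inequality is all that the arguments above require.
\end{proof}

\subsection{Proof of Corollary \ref{cor:mink}}
\begin{proof}
A family $(v_j)$ is feasible exactly when $A=\sum_jv_jv_j^\top$ satisfies $f^\top Af\le\|f\|_{X^*}^2$ for all $f$. Equivalently, the ellipsoid $\mathcal E=\{A^{1/2}t:|t|\le1\}$ lies in $\C$. For $Y=\ell_2$, we have $\sum_j\|v_j\|_Y^2=\tr A$. Also, $G_{\mathcal E}=\E|A^{1/2}\xi|$ lies between $\frac12\sqrt{\tr A}$ and $\sqrt{\tr A}$ by Jensen's inequality. Hence $E_\C\le\pi_2\le2E_\C$, and Theorem \ref{thm:main} gives the upper bound.

For the lower bound, let $A_0$ be a feasible matrix of trace $\pi_2^2$, and let $A=\frac12(A_0+\C_{\min}^2I)$. This matrix is feasible and has trace at least $\pi_2^2/2$. Use its principal semi-axes as the basis in the proof of Theorem \ref{thm:lower}, with $\eta=\sqrt{\rho/2}$. On $\C$,
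\[
|\nabla q(\theta)|=\Delta|A^{-1}\theta|\le\Delta\|\C\|_2/\C_{\min}^2\le L/2,
\]
so the quadratic loss satisfies Assumption \ref{ass} there. Since the basis is orthogonal, $t_j^*=\pm h_j$. For $c_0$ large enough,
\[
\|\theta^*\|_X\le|t^*|\le\frac{L\pi_2}{8\Delta n\eta}\le1 .
\]
The minimizers therefore lie in $\C$, and the argument for the privacy term applies unchanged.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sym}}
\begin{proof}
The rate follows from Theorems \ref{thm:main} and \ref{thm:lower}. Part (i) is Lemma \ref{lem:pi}(iii).

Part (ii) is a standard averaging argument. For a uniformly random signed permutation $\Pi$, we have $\E\ip f{\Pi v}^2=|f|^2|v|^2/d$. By duality, $m_X=\max\{|f|:\|f\|_{X^*}=1\}$. Average the feasibility condition over the orbit of a maximizing $f$. This gives $\sum_j|v_j|^2\le d/m_X^2$, so $\pi_2^2\le d\,m_Y^2/m_X^2$.

Conversely, take $v$ with $|v|=1$ and $\|v\|_Y=m_Y$, and let $M$ be the number of signed permutations. The $M$ vectors $\sqrt{d/M}\,\Pi v/m_X$ form a feasible family that attains this bound.

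Part (iii) follows because $m_{\ell_p}=d^{(1/p-1/2)_+}$.
\end{proof}

\end{document}
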